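# EXACT CODERIVATIVE CHAIN RULES FOR NONREDUCIBLE AND FOR DEGENERATE CONIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mordukhovich, Outrata, and Ramírez calculated the regular coderivative of the normal cone mapping to $g^{-1}(\Theta)$ for reducible convex cones $\Theta$ at nondegenerate points. We prove their formula for every closed convex set $\Theta$ under one pointwise transversality condition, which coincides with nondegeneracy when $\Theta$ is reducible. The copositive cone shows that nondegeneracy alone does not suffice. For cone reducible sets and metrically subregular constraints, we drop nondegeneracy and give a necessary and sufficient condition for the formula. For the limiting coderivative and any closed convex $\Theta$, we show that the known upper estimate under the second-order qualification condition is an equality for a residual set of constraint shifts, although the exceptional shifts may have positive measure. Under additional qualification conditions this holds for all closed sets. Applications concern solution maps, programs with equilibrium constraints, and tilt stability.

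**Key words.** conic programming, coderivatives, second-order chain rules, reducibility, nondegeneracy, copositive cone, tilt stability

**AMS subject classifications.** 49J52, 49J53, 90C31

## 1. Introduction

Stationary points of conic programs, and more generally equilibria under conic constraints, are the solutions $y\in\mathbb R^m$ of a *generalized equation*
$$0\in f(x,y)+\widehat N_\Gamma(y),\qquad \Gamma:=g^{-1}(\Theta),\tag{1.1}$$
with a parameter $x\in\mathbb R^n$. Except where we say otherwise, $\Theta\subset\mathbb R^l$ is a closed convex set, $g\colon\mathbb R^m\to\mathbb R^l$ is $\mathcal C^2$, and $f$ is $\mathcal C^1$. Stability analysis of (1.1) and optimality conditions for mathematical programs with equilibrium constraints (MPECs) both require generalized derivatives of $\widehat N_\Gamma$.

Fix $\bar y\in\Gamma$ and $\bar\lambda\in N_\Theta(g(\bar y))$, and put
$$\bar z:=g(\bar y),\qquad A:=\nabla g(\bar y),\qquad \bar v:=A^*\bar\lambda,\qquad H:=\nabla^2\langle\bar\lambda,g\rangle(\bar y).$$
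Mordukhovich, Outrata, and Ramírez [16, Theorem 4.1] proved the *second-order chain rule*
$$\widehat D^*\widehat N_\Gamma(\bar y,\bar v)(w)=Hw+A^*\widehat D^*N_\Theta(\bar z,\bar\lambda)(Aw)\quad\text{for all }w\in\mathbb R^m\tag{1.2}$$
under two assumptions taken from [2].

**(A1)** *Reducibility.* Near $\bar z$ we have $\Theta=h^{-1}(\Xi)$, where $h$ is $\mathcal C^2$, $h(\bar z)=0$, $\nabla h(\bar z)$ is surjective, and $\Xi$ is a closed convex set with $T_\Xi(0)$ pointed. If $\Xi$ is a cone, $\Theta$ is called *cone reducible* at $\bar z$.

**(A2)** *Nondegeneracy.* $A\mathbb R^m+\operatorname{lin}T_\Theta(\bar z)=\mathbb R^l$.

Later work weakened these assumptions mainly for the *graphical derivative*. Under metric subregularity it has been calculated for inequality systems [7], the Lorentz cone [10], cone reducible sets [6], and parabolically regular and derivable sets [13]. Taking polars in these formulas does not give (1.2), because convexification does not commute with taking linear sections. For the regular coderivative beyond (A1) and (A2), there are explicit formulas for inequality systems under additional hypotheses [7, 11] and one-sided estimates in general [1, 12].

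The counterpart of (1.2) for the *limiting coderivative* holds under (A1) and (A2) by [18, Theorem 7]. For general convex sets, a second-order qualification condition gives the inclusion "$\subset$" [15, 17].

We prove three extensions of these results.

* **Theorem 3.4**, the main result, establishes (1.2) for *every* closed convex set $\Theta$ under the condition $A\mathbb R^m+E=\mathbb R^l$. The subspace $E$ is read off from $\widehat D^*N_\Theta(\bar z,\bar\lambda)$ and equals $\operatorname{lin}T_\Theta(\bar z)$ under (A1). Neither parabolic regularity nor directional differentiability of the projection is assumed. The mapping $g$ need only be $\mathcal C^1$, with $\nabla\langle\bar\lambda,g\rangle$ differentiable at $\bar y$.
* **Theorem 4.1** assumes cone reducibility and metric subregularity, allows nonunique multipliers, and gives a *necessary and sufficient* condition for (1.2).
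* **Theorem 5.3** shows that, for a residual set of shifts $b$, the limiting chain rule for $g(y)+b\in\Theta$ is an *equality* at all points satisfying suitable qualification conditions. Here $\Theta$ may be any closed set. For convex $\Theta$ the condition of [15, 17] suffices. In contrast to the generic results of [4], no semialgebraic structure is used and the normal vector is not required to be generic.

Section 2 collects preliminaries. Sections 3–5 prove the three theorems and discuss their sharpness. Section 6 gives applications, and Section 7 records what remains open. Throughout, $K^*$ is the polar of a cone $K$, $\operatorname{lin}K$ is the largest subspace in a convex cone $K$, and $\mathbb B$ is the closed unit ball.

## 2. Preliminaries from Variational Analysis

We follow [14, 20]. The contingent cone to $\Omega$ is $T_\Omega$, the regular normal cone is $\widehat N_\Omega=T_\Omega^*$, and the limiting normal cone is $N_\Omega$. The graphical derivative $DF$ of a multifunction $F$ has graph $T_{\operatorname{gph}F}$. The regular and limiting coderivatives are defined by
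$$p\in\widehat D^*F(y,v)(w)\iff(p,-w)\in\widehat N_{\operatorname{gph}F}(y,v),$$
$$p\in D^*F(y,v)(w)\iff(p,-w)\in N_{\operatorname{gph}F}(y,v).$$
The graph of the *strict derivative* $D_*F(y,v)$ consists of the limits of $(\xi_k'-\xi_k)/t_k$, where $t_k\downarrow0$ and $\xi_k,\xi_k'\to(y,v)$ in $\operatorname{gph}F$.

We use the following facts about a closed set $\Omega$.

**(F1)** Let $F$ be $\mathcal C^1$, $F(\xi)\in\Omega$, and $\ker\nabla F(\xi)^*\cap N_\Omega(F(\xi))=\{0\}$. This condition persists near $\xi$, and
$$N_{F^{-1}(\Omega)}(\xi)\subset\nabla F(\xi)^*N_\Omega(F(\xi)).$$
Equality holds, for both regular and limiting normals, if $\Omega$ is convex or $\nabla F(\xi)$ is surjective [20, Theorem 6.14 and Exercise 6.7].

**(F2)** Limiting normals are exactly the limits of proximal normals at nearby points. They are also exactly the limits of $\varepsilon_k$-normals at nearby points with $\varepsilon_k\to0$ [14, Theorem 1.6]. Here $\nu$ is an $\varepsilon$-normal at $\xi$ if $\langle\nu,\xi'-\xi\rangle\le(\varepsilon+o(1))\|\xi'-\xi\|$ as $\xi'\to\xi$ in $\Omega$.

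**(F3)** If $\Omega$ is convex, the projection $P_\Omega=(I+N_\Omega)^{-1}$ is nonexpansive and is the gradient of the convex function $\frac12\|\cdot\|^2-\frac12\operatorname{dist}^2(\cdot\,;\Omega)$.

We also need a standard rule for images; cf. [1].

**LEMMA 2.1 (tangents and normals to images).** *Let $\Psi$ be differentiable at $\bar\xi\in Z$, and let $\Omega$ agree with $\Psi(Z)$ near $\Psi(\bar\xi)$. Assume that $\xi_k\in Z$ and $\Psi(\xi_k)\to\Psi(\bar\xi)$ imply $\xi_k\to\bar\xi$, and that $T_Z(\bar\xi)\cap\ker\nabla\Psi(\bar\xi)=\{0\}$. Then*
$$T_\Omega(\Psi(\bar\xi))=\nabla\Psi(\bar\xi)T_Z(\bar\xi),\qquad \widehat N_\Omega(\Psi(\bar\xi))=\{\zeta\mid\nabla\Psi(\bar\xi)^*\zeta\in\widehat N_Z(\bar\xi)\}.$$

*Proof.* The inclusion "$\supset$" for tangents is clear. Let $(\Psi(\xi_k)-\Psi(\bar\xi))/t_k\to\tau$ with $\xi_k\in Z$ and $t_k\downarrow0$. Then $\xi_k\to\bar\xi$. If $(\xi_k-\bar\xi)/t_k$ were unbounded, normalization would give a unit vector in $T_Z(\bar\xi)\cap\ker\nabla\Psi(\bar\xi)$. Hence this sequence has a cluster point, which $\nabla\Psi(\bar\xi)$ maps to $\tau$. The second formula follows by polarity. $\square$

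## 3. Regular Coderivatives without Reducibility

Put $G:=\operatorname{gph}N_\Theta$ and $T:=T_G(\bar z,\bar\lambda)$. Thus $r\in\widehat D^*N_\Theta(\bar z,\bar\lambda)(e)$ means that $\langle r,u\rangle\le\langle e,q\rangle$ for all $(u,q)\in T$. The largest subspace in the graph of this coderivative is
$$L:=\{(e,r)\mid\langle r,u\rangle=\langle e,q\rangle\ \text{ for all }(u,q)\in T\}.$$
Let $E:=\{e\mid(e,r)\in L\text{ for some }r\}$. We replace both (A1) and (A2) by the condition
$$A\mathbb R^m+E=\mathbb R^l.\tag{A}$$

**PROPOSITION 3.1 (comparison with nondegeneracy).** *We always have $E\subset\operatorname{lin}T_\Theta(\bar z)$, and equality holds under* (A1).

*Proof.* Let $(e,r)\in L$. By convexity, $(0,\lambda-\bar\lambda)\in T$ for each $\lambda\in N_\Theta(\bar z)$, so $\langle e,\lambda-\bar\lambda\rangle=0$. Since $\lambda=0$ is allowed, $e\in N_\Theta(\bar z)^\perp=\operatorname{lin}T_\Theta(\bar z)$.

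Under (A1) we have $\operatorname{lin}T_\Theta(\bar z)=\ker\nabla h(\bar z)$. For $(z,\lambda)\in G$ near $(\bar z,\bar\lambda)$, (F1) gives $\lambda=\nabla h(z)^*\mu$ with a unique $\mu$, which tends to some $\bar\mu$ as $(z,\lambda)\to(\bar z,\bar\lambda)$. For $e\in\ker\nabla h(\bar z)$ we get
$$\langle e,\lambda-\bar\lambda\rangle=\langle(\nabla h(z)-\nabla h(\bar z))e,\mu\rangle=\langle\nabla^2\langle\bar\mu,h\rangle(\bar z)e,z-\bar z\rangle+o(\|z-\bar z\|).$$
Hence $(e,\nabla^2\langle\bar\mu,h\rangle(\bar z)e)\in L$. $\square$

The subspace $L$ is defined through *normals* to $G$ at one point. The key observation is that it also consists of translation symmetries of every *tangential* limit of $G$. Put $a:=\bar z+\bar\lambda$ and
$$P_t(x):=t^{-1}\big(P_\Theta(a+tx)-\bar z\big),\qquad t>0.$$
These mappings are nonexpansive and vanish at $0$. By the Arzelà–Ascoli theorem, every sequence $t_k\downarrow0$ has a subsequence along which $P_{t_k}$ converges locally uniformly. We call such limits $P_\infty$ *blow-ups*. By (F3),
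$$(\bar z,\bar\lambda)+t(u,q)\in G\iff u=P_t(u+q).\tag{3.1}$$
Consequently $(u,q)\in T$ if and only if $u=P_\infty(u+q)$ for some blow-up.

**LEMMA 3.2 (translation symmetry of blow-ups).** *For every blow-up $P_\infty$ and every $(e,r)\in L$,*
$$P_\infty(x+e+r)=P_\infty(x)+e\quad\text{for all }x\in\mathbb R^l.$$
*In particular, $T+L=T$.*

*Proof.* By (F3), each $P_t$ is the gradient of a $\mathcal C^1$ function vanishing at $0$. Locally uniform convergence therefore gives $P_\infty=\nabla\phi$ for a $\mathcal C^1$ function $\phi$. Put $d:=e+r$. Since $(P_\infty(x),x-P_\infty(x))\in T$, the definition of $L$ yields
$$\langle d,\nabla\phi(x)\rangle=\langle e,x\rangle\quad\text{for all }x.$$
Integrating from $x$ to $x+d$ gives $\phi(x+d)=\phi(x)+\langle e,x\rangle+\frac12\langle e,d\rangle$. Differentiation in $x$ proves the first claim. The second follows from the description of $T$ after (3.1). $\square$

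In the next lemma, the use of Brouwer's theorem in place of an inverse function theorem is a classical idea; see [9]. Calculating a polar by means of a subspace that leaves the tangent cone invariant is an idea used in [7] under metric subregularity. Lemma 3.2 supplies the invariance here, and subregularity is not needed.

**LEMMA 3.3 (inverse images of normal cone graphs).** *Let $j\ge0$, and let $F\colon\mathbb R^s\to\mathbb R^{2l}\times\mathbb R^j$ be continuous near $\bar\xi$ and differentiable at $\bar\xi$, with $F(\bar\xi)=(\bar z,\bar\lambda,0)$. Put $B:=\nabla F(\bar\xi)$ and $Z:=F^{-1}(G\times\{0\})$. If*
$$B\mathbb R^s+(L\times\{0\})=\mathbb R^{2l}\times\mathbb R^j,\tag{3.2}$$
*then $T_Z(\bar\xi)=B^{-1}(T\times\{0\})$ and $\widehat N_Z(\bar\xi)=B^*(T^*\times\mathbb R^j)$.*

*Proof.* Write $L':=L\times\{0\}$ and $T':=T\times\{0\}$. Clearly $T_Z(\bar\xi)\subset B^{-1}T'$.

Conversely, let $B\xi=(u,q,0)\in T'$. Choose a blow-up $P_\infty=\lim P_{t_k}$ with $u=P_\infty(u+q)$. Set
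$$\varrho_k(u',q',c):=\big(u'-P_{t_k}(u'+q'),\,c\big),$$
and define $\varrho_\infty$ in the same way from $P_\infty$. Then $\varrho_\infty(B\xi)=0$, and $\varrho_\infty$ is invariant under translations from $L'$ by Lemma 3.2. Moreover,
$$\varrho_\infty\big(\tau+(\beta,-\beta,\gamma)\big)=\varrho_\infty(\tau)+(\beta,\gamma)\quad\text{for all }\tau,\beta,\gamma.$$
By (3.2) there is a linear mapping $M$ with $BM(\beta,\gamma)-(\beta,-\beta,\gamma)\in L'$ for all $(\beta,\gamma)$. Hence $\varrho_\infty(B(\xi+Mp))=p$ for all $p\in\mathbb R^{l+j}$. It follows that the continuous mappings
$$\Phi_k(p):=\varrho_k\Big(t_k^{-1}\big[F(\bar\xi+t_k(\xi+Mp))-F(\bar\xi)\big]\Big)$$
converge to the identity uniformly on $\mathbb B$. For large $k$, Brouwer's theorem applied to $p\mapsto p-\Phi_k(p)$ gives $p_k\in\mathbb B$ with $\Phi_k(p_k)=0$, and necessarily $p_k\to0$. By (3.1), $\bar\xi+t_k(\xi+Mp_k)\in Z$. Thus $\xi\in T_Z(\bar\xi)$.

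For normals, the inclusion "$\supset$" is immediate. Let $\zeta\in(B^{-1}T')^*$. Since $L'\subset T'$, the vector $\zeta$ is orthogonal to the subspace $B^{-1}L'$. So $\zeta=B^*\nu$ for some $\nu\perp L'$. By (3.2), any $\tau\in T'$ can be written as $B\xi+\ell$ with $\ell\in L'$, and then $B\xi\in T'$ by Lemma 3.2. Therefore $\langle\nu,\tau\rangle=\langle\zeta,\xi\rangle\le0$, which shows that $\nu\in T^*\times\mathbb R^j$. $\square$

**THEOREM 3.4 (second-order chain rule for arbitrary closed convex sets).** *Let $\Theta$ be closed and convex. Let $g$ be $\mathcal C^1$, and let $\nabla\langle\bar\lambda,g\rangle$ be differentiable at $\bar y$ with derivative $H$. If* (A) *holds, then $\bar\lambda$ is the only $\lambda\in N_\Theta(\bar z)$ with $A^*\lambda=\bar v$, and the chain rule* (1.2) *holds. Moreover,*
$$D\widehat N_\Gamma(\bar y,\bar v)(w)=Hw+A^*DN_\Theta(\bar z,\bar\lambda)(Aw)\quad\text{for all }w\in\mathbb R^m.\tag{3.3}$$

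*Proof.* By Proposition 3.1, (A) implies (A2), that is, $\ker A^*\cap\operatorname{span}N_\Theta(\bar z)=\{0\}$. This gives the uniqueness of $\bar\lambda$ and the qualification condition in (F1). Put
$$Z:=\{(y,\lambda)\mid(g(y),\lambda)\in G\},\qquad\Psi(y,\lambda):=(y,\nabla g(y)^*\lambda).\tag{3.4}$$
By (F1), $\operatorname{gph}\widehat N_\Gamma$ agrees with $\Psi(Z)$ near $(\bar y,\bar v)$.

Suppose that $(y_k,\lambda_k)\in Z$ and $\Psi(y_k,\lambda_k)\to(\bar y,\bar v)$. The sequence $\lambda_k$ is bounded, since otherwise normalization gives a unit vector in $\ker A^*\cap N_\Theta(\bar z)$. By uniqueness, $\lambda_k\to\bar\lambda$.

Apply Lemma 3.3 with $j=0$ and $F(y,\lambda)=(g(y),\lambda)$. Condition (3.2) is then exactly (A), so
$$T_Z(\bar y,\bar\lambda)=\{(w,q)\mid(Aw,q)\in T\},\qquad\widehat N_Z(\bar y,\bar\lambda)=\{(A^*\eta,\omega)\mid(\eta,\omega)\in T^*\}.$$
The identity
$$\nabla g(y)^*\lambda=\nabla\langle\bar\lambda,g\rangle(y)+\nabla g(y)^*(\lambda-\bar\lambda)$$
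shows that $\Psi$ is differentiable at $(\bar y,\bar\lambda)$ with derivative $(w,q)\mapsto(w,Hw+A^*q)$. If $(w,q)\in T_Z(\bar y,\bar\lambda)$ lies in its kernel, then $w=0$, $A^*q=0$, and $(0,q)\in T$. The last inclusion gives $q\perp E$, so $q=0$ by (A).

Lemma 2.1 now yields (3.3). Since $H$ is symmetric, it also shows that $p\in\widehat D^*\widehat N_\Gamma(\bar y,\bar v)(w)$ if and only if $(p-Hw,-Aw)\in\widehat N_Z(\bar y,\bar\lambda)$. This means that $p=Hw+A^*\eta$ with $(\eta,-Aw)\in T^*$, which is (1.2). $\square$

By Proposition 3.1, Theorem 3.4 contains [16, Theorem 4.1]. It also contains [16, Theorem 3.3], which is (3.3) written in terms of $P_{\Theta^*}=I-P_\Theta$. The next example applies it to a nonreducible cone and shows that (A) cannot be replaced by (A2).

**EXAMPLE 3.5 (the copositive cone).** Let $\Theta$ be the cone of copositive matrices of order $k\ge2$, with the trace inner product. Write a symmetric matrix as
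$$z=(\alpha,\beta,W):=\begin{pmatrix}\alpha&\beta^T\\ \beta&W\end{pmatrix},$$
and take $\bar z=(0,0,I)$ and $\bar\lambda=(-1,0,0)$. Near $\bar z$, the cone is given by
$$c(z):=\alpha+\min_{x\ge0}\,(2\beta^Tx+x^TWx)\ge0.$$
The minimizer $x$ is unique, continuous in $(\beta,W)$, and positively homogeneous in $\beta$. Hence $x=\beta^-+o(\|\beta\|)$ as $z\to\bar z$, where $\beta^-:=\max\{-\beta,0\}$ componentwise. The concave function $c$ has gradient $(1,x,xx^T)$. So near $(\bar z,\bar\lambda)$ the graph $G$ consists of the pairs $(z,-\mu\nabla c(z))$ with $c(z)=0$ and $\mu$ near $1$. Therefore
$$T=\big\{\big((0,\beta,W),(\sigma,-\beta^-,0)\big)\ \big|\ \beta,W,\sigma\text{ arbitrary}\big\}.$$
It follows that $r=(r_\alpha,r_\beta,r_W)$ belongs to $\widehat D^*N_\Theta(\bar z,\bar\lambda)(e)$ if and only if
$$e_\alpha=0,\qquad r_W=0,\qquad e_\beta\le r_\beta\le0.\tag{3.5}$$
Thus $E=\{e\mid e_\alpha=0,\ e_\beta=0\}$, whereas $\operatorname{lin}T_\Theta(\bar z)=\{e\mid e_\alpha=0\}$. By Proposition 3.1, (A1) fails. Theorem 3.4 nevertheless gives (1.2), with the explicit coderivative (3.5), whenever the first row of $g$ has a surjective derivative at $\bar y$.

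Now let $k=3$, $g(y)=(y_1,(y_2,-y_2),I)$, and $\bar y=0$. Then (A2) holds and $\Gamma=\{y\mid y_1\ge y_2^2\}$. For $w=(0,1)$, the left-hand side of (1.2) is $\mathbb R\times\{2\}$. The right-hand side is empty by (3.5).

Theorem 3.4 shows that (A1) can be replaced in [16, Theorem 4.1] by the equality $E=\operatorname{lin}T_\Theta(\bar z)$. In the following case nothing weaker will do, once a single scalar inequality may accompany the constraint.

**PROPOSITION 3.6 (a converse).** *Put $V:=\operatorname{lin}T_\Theta(\bar z)$. Assume that $P_\Theta$ is directionally differentiable at $a$ and that $\operatorname{dom}DN_\Theta(\bar z,\bar\lambda)=V$. Suppose that* (1.2) *holds for the set $\Theta\times\mathbb R_-$, the point $(\bar z,0)$, and the multiplier $(\bar\lambda,0)$ whenever the inner mapping is affine and nondegenerate. Then $E=V$.*

*Proof.* The mapping $N_\Theta$ is proto-differentiable at $(\bar z,\bar\lambda)$. By [20, Theorem 13.40], $T=\operatorname{gph}\partial\psi$ for a convex function $\psi$ that is positively homogeneous of degree two. Our assumption gives $\operatorname{dom}\psi=V$, and so $\partial\psi(0)=V^\perp$. By homogeneity, $\langle q,u\rangle=2\psi(u)$ on $T$.

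Fix $d\in V\setminus\{0\}$. The mapping $g(s,x):=(\bar z+sd+x,-s)$ on $\mathbb R\times V^\perp$ is nondegenerate at $0$. The adjoint of its derivative sends $(q,\tau)$ to $(\langle q,d\rangle-\tau,P_{V^\perp}q)$, and it vanishes on $V^\perp\times\mathbb R_+$ only at the origin. So Lemma 2.1 applies as in Theorem 3.4. It shows that every tangent to $\operatorname{gph}\widehat N_\Gamma$ at the reference point has the form
$$\big((s,0),(2s\psi(d)-\tau,\nu)\big)\quad\text{with }s,\tau\ge0,\ \nu\in V^\perp.$$
Hence $(-2\psi(d),0)$ belongs to the left-hand side of (1.2) for $w=(-1,0)$. Formula (1.2) then provides $\eta\in\widehat D^*N_\Theta(\bar z,\bar\lambda)(-d)$ and $\rho\ge0$ with $\langle\eta,d\rangle-\rho=-2\psi(d)$. For $r:=-\eta$ this gives
$$\langle q,d\rangle\le\langle r,u\rangle\ \text{ for all }(u,q)\in T,\qquad\langle r,d\rangle\le2\psi(d).\tag{3.6}$$

For $x\in V$ and $q_\varepsilon\in\partial\psi(d+\varepsilon x)$, (3.6) yields
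$$2\psi(d+\varepsilon x)-\varepsilon\langle q_\varepsilon,x\rangle=\langle q_\varepsilon,d\rangle\le2\psi(d)+\varepsilon\langle r,x\rangle.$$
By convexity, $\langle q_\varepsilon,x\rangle\to\psi'(d;x)$ as $\varepsilon\downarrow0$. Thus $\psi'(d;x)\le\langle r,x\rangle$ on $V$, so every $q'\in\partial\psi(d)$ agrees with $r$ on $V$. By (3.6), $\langle q,d\rangle\le\langle q',u\rangle$ for all $(u,q),(d,q')\in T$, the case $d=0$ being trivial. Exchanging the two pairs gives equality. Hence $T\subset L$ and $E=V$. $\square$

## 4. Regular Coderivatives without Nondegeneracy

In this section $\Theta$ is cone reducible at $\bar z$, and (A2) is replaced by *metric subregularity*: for some $\kappa>0$,
$$\operatorname{dist}(y;\Gamma)\le\kappa\operatorname{dist}(g(y);\Theta)\quad\text{for all }y\text{ near }\bar y.\tag{4.1}$$
Let $\Lambda:=\{\lambda\in N_\Theta(\bar z)\mid A^*\lambda=\bar v\}$. For $\lambda\in\Lambda$, let $\mu$ solve $\nabla h(\bar z)^*\mu=\lambda$, and put
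$$S_\lambda:=\nabla^2\langle\mu,h\rangle(\bar z),\qquad Q_\lambda:=\nabla^2\langle\lambda,g\rangle(\bar y)+A^*S_\lambda A,\qquad C_\lambda:=T_\Theta(\bar z)\cap\lambda^\perp.$$
The matrix $Q_\lambda$ depends linearly on $\lambda$. The critical cone $K:=A^{-1}C_\lambda$ does not depend on $\lambda\in\Lambda$, and $K^*=\operatorname{cl}A^*C_\lambda^*$. For $x\in K$, let $\Lambda(x)$ be the set of maximizers of $\langle Q_\lambda x,x\rangle$ over $\Lambda$.

We rely on the following known result; see [6, Section 5] and [13, Sections 5, 6, and 9]. Under the present assumptions, there is $c>0$ such that $\Lambda(x)\cap c\mathbb B\ne\emptyset$ for all $x\in K$, and
$$\operatorname{gph}D\widehat N_\Gamma(\bar y,\bar v)=\{(x,Q_\lambda x+\nu)\mid x\in K,\ \lambda\in\Lambda(x),\ \nu\in N_K(x)\}.\tag{4.2}$$
For inequality systems, an upper estimate of the type in (i) below, with sufficient conditions for equality, appears in [7].

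**THEOREM 4.1 (validity of the chain rule at degenerate points).** *Let $\Theta$ be cone reducible at $\bar z$, and let* (4.1) *hold.*

(i) *If $p\in\widehat D^*\widehat N_\Gamma(\bar y,\bar v)(w)$, then there is $\lambda\in\Lambda$ with*
$$p\in\nabla^2\langle\lambda,g\rangle(\bar y)w+\operatorname{cl}\big[A^*\widehat D^*N_\Theta(\bar z,\lambda)(Aw)\big].$$
*The closure can be omitted if $A^*C_\lambda^*$ is closed.*

(ii) *The chain rule* (1.2) *holds for the multiplier $\bar\lambda\in\Lambda$ if and only if $A^*C_{\bar\lambda}^*$ is closed and*
$$\langle Q_{\bar\lambda}x,x\rangle\ge\langle Q_\lambda x,x\rangle\quad\text{for all }x\in K,\ \lambda\in\Lambda.\tag{4.3}$$

*Proof.* Take polars in (4.2) and use $0\in N_K(x)\subset K^*=N_K(0)$. We find that $p\in\widehat D^*\widehat N_\Gamma(\bar y,\bar v)(w)$ if and only if
$$-w\in K\quad\text{and}\quad\langle p-Q_\lambda w,x\rangle\le0\ \text{ for all }x\in K,\ \lambda\in\Lambda(x).\tag{4.4}$$
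Applied to the identity mapping, this shows that $\widehat D^*N_\Theta(\bar z,\lambda)(\omega)$ equals $S_\lambda\omega+C_\lambda^*$ if $-\omega\in C_\lambda$ and is empty otherwise. Thus
$$\nabla^2\langle\lambda,g\rangle(\bar y)w+A^*\widehat D^*N_\Theta(\bar z,\lambda)(Aw)=\begin{cases}Q_\lambda w+A^*C_\lambda^*&\text{if }-w\in K,\\ \emptyset&\text{otherwise.}\end{cases}\tag{4.5}$$

To prove (i), note that the set $\{Q_\lambda w\mid\lambda\in\Lambda\cap c\mathbb B\}+K^*$ is closed and convex. If it did not contain $p$, separation would give $x\in K$ with $\langle p-Q_\lambda w,x\rangle>0$ for all $\lambda\in\Lambda\cap c\mathbb B$. This contradicts (4.4). Now (i) follows from (4.5).

To prove (ii), suppose first that (1.2) holds. Taking $w=0$ gives $A^*C_{\bar\lambda}^*=K^*$, which is closed. For $x\in K$, apply (4.4) with $w=-x$ and $p=Q_{\bar\lambda}w$. We get $\langle Q_\lambda x,x\rangle\le\langle Q_{\bar\lambda}x,x\rangle$ for $\lambda\in\Lambda(x)$, which is (4.3).

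Conversely, assume (4.3) and let $-w\in K$. Since $\bar\lambda\in\Lambda(x)$ for every $x\in K$, (4.4) implies $p\in Q_{\bar\lambda}w+K^*$. On the other hand, if $x\in K$ and $\lambda\in\Lambda(x)$, then the quadratic form of $Q_{\bar\lambda}-Q_\lambda$ is nonnegative on $K$ and vanishes at $x$. Its derivative at $x$ in the direction $-w\in K$ is therefore nonnegative, that is,
$$\langle(Q_{\bar\lambda}-Q_\lambda)w,x\rangle\le0.$$
So every $p\in Q_{\bar\lambda}w+K^*$ satisfies (4.4). If $A^*C_{\bar\lambda}^*$ is closed, (4.5) now gives (1.2). $\square$

Condition (4.3) is automatic when the multiplier is unique. The cone $A^*C_\lambda^*$ is closed if $\Theta$ is polyhedral or if $A\mathbb R^m+C_\lambda=\mathbb R^l$.

## 5. Limiting Coderivatives for Generic Shifts

In this section $\Theta\subset\mathbb R^l$ is an *arbitrary closed set*, $G=\operatorname{gph}N_\Theta$, and $g$ is $\mathcal C^2$. For $b\in\mathbb R^l$ put $\Gamma_b:=\{y\mid g(y)+b\in\Theta\}$. Given $y\in\Gamma_b$ and $\lambda\in N_\Theta(z)$ with $z:=g(y)+b$, we now write
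$$A:=\nabla g(y),\qquad v:=A^*\lambda,\qquad H:=\nabla^2\langle\lambda,g\rangle(y).$$
Consider the conditions
$$\ker A^*\cap D^*N_\Theta(z,\lambda)(0)=\{0\},\tag{5.1}$$
$$\ker A^*\cap D_*N_\Theta(z,\lambda)(0)=\{0\},\tag{5.2}$$
$$\ker A^*\cap N_\Theta(z)=\{0\},\qquad(\lambda+\ker A^*)\cap N_\Theta(z)=\{\lambda\}.\tag{5.3}$$
The first is the *second-order qualification condition* of [15, 17]. For convex sets, the implication (5.1)$\Rightarrow$(5.2) is due to Gfrerer and Outrata [8, Theorem 3.1], whose argument we repeat.

**LEMMA 5.1 (qualification conditions for convex sets).** *If $\Theta$ is convex, then* (5.1) *implies* (5.2) *and* (5.3).

*Proof.* Let $q\in D_*N_\Theta(z,\lambda)(0)$ with $A^*q=0$. Then $0\in D_*P_\Theta(z+\lambda)(q)$. By the mean value theorem [3, Proposition 2.6.5], $Jq=0$ for a convex combination $J$ of limits of Jacobians of $P_\Theta$ at points tending to $z+\lambda$. These limits are symmetric and positive semidefinite by (F3), so one of them, say $J_0=\lim J_k$, satisfies $J_0q=0$.

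At the point of $G$ corresponding to $J_k$, the tangent cone is $\{(J_kx,x-J_kx)\mid x\in\mathbb R^l\}$, and $(q-J_kq,-J_kq)$ is orthogonal to it. In the limit we get $(q,0)\in N_G(z,\lambda)$, so $q=0$ by (5.1). This proves (5.2). Finally, (5.3) follows from
$$N_\Theta(z)\subset N_\Theta(z)-\lambda\subset D_*N_\Theta(z,\lambda)(0).\qquad\square$$

The next lemma reverses the inclusion in (F1) for most slices of a closed set. It combines the stability of proximal normals [20, Exercise 6.18] with Fort's category argument [5]. For a closed set $Y\subset\mathbb R^l\times\mathbb R^s$, put $Y_b:=\{\xi\mid(b,\xi)\in Y\}$. Call $(b,\xi)\in Y$ *qualified* if $(\beta,0)\in N_Y(b,\xi)$ implies $\beta=0$.

**LEMMA 5.2 (normals to generic slices).** *There is a dense $G_\delta$ set of vectors $b\in\mathbb R^l$ such that, whenever $(b,\xi)$ is qualified,*
$$N_{Y_b}(\xi)=\{\nu\mid(\beta,\nu)\in N_Y(b,\xi)\text{ for some }\beta\}.$$

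*Proof.* By (F1), the inclusion "$\subset$" holds for all $b$, and the qualified points form a relatively open subset of $Y$. For an open set $O\subset\mathbb R^{2s}$, let $U_O$ be the set of those $b$ for which some $(\xi,\nu)\in O$ satisfies $\nu\in N_{Y_b}(\xi)$ with $(b,\xi)$ qualified.

We claim that $U_O$ is open. Take such $b,\xi,\nu$. By (F2) we may assume that $\xi$ is the unique point of $Y_b$ nearest to $\xi+\tau\nu$ for some $\tau>0$. Let $b_k\to b$. By the coderivative criterion [20, Theorem 9.40], qualification gives the Aubin property of $b'\mapsto Y_{b'}$ at $(b,\xi)$. Hence $\operatorname{dist}(\xi;Y_{b_k})\to0$.

Let $\xi_k\in Y_{b_k}$ be nearest to $\xi+\tau\nu$. This sequence is bounded, and each of its cluster points lies in $Y_b$ within distance $\tau\|\nu\|$ of $\xi+\tau\nu$. So $\xi_k\to\xi$, and the normals $\nu+(\xi-\xi_k)/\tau\in N_{Y_{b_k}}(\xi_k)$ tend to $\nu$. Thus $b_k\in U_O$ for large $k$, which proves the claim.

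Let $O$ run through a countable base, and remove the boundaries of the sets $U_O$ from $\mathbb R^l$. These boundaries are closed and nowhere dense, so a dense $G_\delta$ set remains. Let $b$ belong to it, let $(b,\xi)$ be qualified, and let $(\beta,\nu)\in N_Y(b,\xi)$. Choose $(b_k,\xi_k)\to(b,\xi)$ and $(\beta_k,\nu_k)\in\widehat N_Y(b_k,\xi_k)$ tending to $(\beta,\nu)$. Then $\nu_k\in\widehat N_{Y_{b_k}}(\xi_k)$. For each basic neighborhood $O$ of $(\xi,\nu)$ we get $b\in\operatorname{cl}U_O$, and therefore $b\in U_O$. So $(\xi,\nu)$ belongs to the closed set $\operatorname{gph}N_{Y_b}$. $\square$

**THEOREM 5.3 (generic exactness of the limiting chain rule).** *Let $\Theta$ be closed and let $g$ be $\mathcal C^2$. There is a dense $G_\delta$ set $\mathcal R\subset\mathbb R^l$, depending only on $\Theta$ and $g$, such that*
$$D^*N_{\Gamma_b}(y,v)(w)=Hw+A^*D^*N_\Theta(z,\lambda)(Aw)\quad\text{for all }w\in\mathbb R^m\tag{5.4}$$
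*for every $b\in\mathcal R$ and every pair $(y,\lambda)$ satisfying* (5.1)–(5.3). *If $\Theta$ is convex,* (5.1) *alone suffices.*

*Proof.* Apply Lemma 5.2 to the closed sets
$$Y:=\{(b,y)\mid g(y)+b\in\Theta\},\qquad Z:=\{(b,y,\lambda)\mid(g(y)+b,\lambda)\in G\},$$
and let $\mathcal R$ be the intersection of the two resulting sets. The defining mappings have surjective derivatives, so by (F1)
$$N_Y(b,y)=\{(\mu,A^*\mu)\mid\mu\in N_\Theta(z)\},$$
$$N_Z(b,y,\lambda)=\{(\eta,A^*\eta,\omega)\mid(\eta,\omega)\in N_G(z,\lambda)\}.$$
Fix $b\in\mathcal R$ and a pair $\xi:=(y,\lambda)$ satisfying (5.1)–(5.3). By (5.1), the point $(b,\xi)$ is qualified for $Z$. Hence
$$N_{Z_b}(\xi)=\{(A^*\eta,\omega)\mid(\eta,\omega)\in N_G(z,\lambda)\}.\tag{5.5}$$
By (5.3), the points $(b,y')\in Y$ with $y'$ near $y$ are qualified for $Y$. For them,
$$N_{\Gamma_b}(y')=\nabla g(y')^*N_\Theta(g(y')+b).$$
So $\Omega:=\operatorname{gph}N_{\Gamma_b}$ agrees with $\Psi(Z_b)$ near $(y,v)$, with $\Psi$ from (3.4). As in Theorem 3.4, (5.3) ensures that $\xi_k\in Z_b$ and $\Psi(\xi_k)\to(y,v)$ imply $\xi_k\to\xi$.

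Next, there is $c>0$ with
$$\|\xi'-\xi''\|\le c\|\Psi(\xi')-\Psi(\xi'')\|\quad\text{for all }\xi',\xi''\in Z_b\text{ near }\xi.\tag{5.6}$$
Otherwise there are pairs $\xi_k',\xi_k''\to\xi$ in $Z_b$ with $\|\Psi(\xi_k')-\Psi(\xi_k'')\|=o(t_k)$, where $t_k:=\|\lambda_k'-\lambda_k''\|>0$. Since $g$ and $\nabla g$ are locally Lipschitzian, a cluster point of $(\lambda_k'-\lambda_k'')/t_k$ is a unit vector in $\ker A^*\cap D_*N_\Theta(z,\lambda)(0)$. This contradicts (5.2).

We claim that
$$\zeta\in N_\Omega(y,v)\iff\nabla\Psi(\xi)^*\zeta\in N_{Z_b}(\xi).\tag{5.7}$$
The forward implication follows by passing to the limit, because $\nabla\Psi(\xi')^*$ maps $\widehat N_\Omega(\Psi(\xi'))$ into $\widehat N_{Z_b}(\xi')$ for $\xi'\in Z_b$ near $\xi$. For the converse, take $\xi_k\to\xi$ and $\nu_k\in\widehat N_{Z_b}(\xi_k)$ with $\varepsilon_k:=\|\nabla\Psi(\xi_k)^*\zeta-\nu_k\|\to0$. As $\xi'\to\xi_k$ in $Z_b$,
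$$\langle\zeta,\Psi(\xi')-\Psi(\xi_k)\rangle\le(\varepsilon_k+o(1))\|\xi'-\xi_k\|.$$
By (5.6), $\zeta$ is a $c\varepsilon_k$-normal to $\Omega$ at $\Psi(\xi_k)$ for large $k$. Hence $\zeta\in N_\Omega(y,v)$ by (F2).

Since $\nabla\Psi(\xi)^*(p,-w)=(p-Hw,-Aw)$, formula (5.4) follows from (5.5) and (5.7). The last assertion follows from Lemma 5.1. $\square$

The residual set cannot in general be replaced by a set of full measure, even for convex $\Theta$.

**EXAMPLE 5.4 (exceptional shifts of positive measure).** Let $\Sigma\subset[0,1]$ be a Cantor set of positive measure with bounded complementary intervals $(s_j-r_j,s_j+r_j)$. Take $\chi\in\mathcal C^\infty(\mathbb R^2)$ supported in the open unit disc, with $\chi(s,x)=x^2/2$ near $0$. Put
$$\theta(s,x):=\frac\kappa2(s^2+x^2)+\sum_jr_j^2\,\chi\Big(\frac{s-s_j}{r_j},\frac x{r_j}\Big).$$
The terms of the series have disjoint supports and uniformly bounded Hessians. So $\nabla\theta$ is Lipschitzian, and $\theta$ is convex for large $\kappa$. Let $\Theta:=\operatorname{epi}\theta$ and $g(y):=(0,y_1,y_2)$.

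For $b\in\Sigma\times\mathbb R^2$, choose $y$ with $z=(b_1,0,\theta(b_1,0))$, and let $\lambda=(\kappa b_1,0,-1)$. Since $\nabla\theta$ is Lipschitzian, at points of $G$ near $(z,\lambda)$ every tangent $u$ to $\operatorname{bd}\Theta$ lifts to a tangent $(u,q)$ to $G$ with $\|q\|\le c\|u\|$, where $c$ is uniform. Consequently $D^*N_\Theta(z,\lambda)(0)\subset\mathbb R\lambda$, and (5.1) holds.

The set $\Gamma_b$ is bounded by a parabola, and the left-hand side of (5.4) at $w=(1,0)$ is $\{\kappa\}\times\mathbb R$. However, $b_1$ is a limit of points $s_j$, and $\theta$ has Hessian $\operatorname{diag}(\kappa,\kappa+1)$ near each $(s_j,0)$. Hence $(0,\kappa+1,0)\in D^*N_\Theta(z,\lambda)(Aw)$, and the right-hand side contains $(\kappa+1,0)$. So (5.4) fails for every $b\in\Sigma\times\mathbb R^2$.

## 6. Applications

From now on $\Theta$ is again closed and convex.

### 6.1. Solution maps and MPECs

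Let $S(x)$ be the solution set of (1.1), and let $\mathcal L(x,y,\lambda):=f(x,y)+\nabla g(y)^*\lambda$. Assume that $\mathcal L(\bar x,\bar y,\bar\lambda)=0$, and evaluate all derivatives at this point. The next theorem gives the equalities of [16, Theorems 5.1 and 5.3] without reducibility. It also weakens the surjectivity of $\nabla_xf$ required there.

**THEOREM 6.1 (derivatives of solution maps).** *Assume* (A) *and*
$$\nabla_xf\,\mathbb R^n+\{\nabla_y\mathcal L\,w+A^*r\mid(Aw,r)\in L\}=\mathbb R^m.\tag{6.1}$$
*Then, for all $u\in\mathbb R^n$ and $p\in\mathbb R^m$,*
$$DS(\bar x,\bar y)(u)=\{w\mid0\in\nabla_xf\,u+\nabla_y\mathcal L\,w+A^*DN_\Theta(\bar z,\bar\lambda)(Aw)\},$$
$$\widehat D^*S(\bar x,\bar y)(p)=\{(\nabla_xf)^*w\mid0\in p+(\nabla_y\mathcal L)^*w+A^*\widehat D^*N_\Theta(\bar z,\bar\lambda)(Aw)\}.$$

*Proof.* Apply Lemma 3.3 to $F(x,y,\lambda):=(g(y),\lambda,\mathcal L(x,y,\lambda))$, for which
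$$B(u,w,q)=(Aw,\ q,\ \nabla_xf\,u+\nabla_y\mathcal L\,w+A^*q).$$
By (A), the first two components can be prescribed modulo $L$. By (6.1), the third can then be adjusted without changing the first two modulo $L$. So (3.2) holds.

By the proof of Theorem 3.4, $\operatorname{gph}S$ is locally the image of $Z=F^{-1}(G\times\{0\})$ under $(x,y,\lambda)\mapsto(x,y)$, and this projection satisfies the hypotheses of Lemma 2.1. This gives the first formula. It also shows that $(x^*,-p)$ is a regular normal to $\operatorname{gph}S$ if and only if
$$(x^*,-p,0)=\big((\nabla_xf)^*w,\ A^*\eta+(\nabla_y\mathcal L)^*w,\ \omega+Aw\big)$$
for some $w$ and some $(\eta,\omega)\in T^*$. This is the second formula. $\square$

**COROLLARY 6.2 (optimality conditions for MPECs).** *Let $(\bar x,\bar y)$ be a local minimizer of a differentiable function $\varphi$ on $\operatorname{gph}S$. Assume one of the following.*

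(a) *Conditions* (A) *and* (6.1) *hold.*

(b) *The assumptions of Theorem 4.1 hold, $\nabla_xf$ is surjective, and $A^*C_\lambda^*$ is closed for all $\lambda\in\Lambda$.*

*Then there are $w\in\mathbb R^m$ and $\lambda\in N_\Theta(\bar z)$ with $\mathcal L(\bar x,\bar y,\lambda)=0$ such that*
$$0=\nabla_x\varphi+(\nabla_xf)^*w,\qquad0\in\nabla_y\varphi+\nabla_y\mathcal L(\bar x,\bar y,\lambda)^*w+A^*\widehat D^*N_\Theta(\bar z,\lambda)(Aw).$$

*Proof.* Optimality gives $-\nabla_x\varphi\in\widehat D^*S(\bar x,\bar y)(\nabla_y\varphi)$. In case (a), apply Theorem 6.1.

In case (b), $\operatorname{gph}S$ is the inverse image of $\operatorname{gph}\widehat N_\Gamma$ under $(x,y)\mapsto(y,-f(x,y))$, whose derivative is surjective. So there is $w$ satisfying the first equation and
$$0\in\nabla_y\varphi+(\nabla_yf)^*w+\widehat D^*\widehat N_\Gamma(\bar y,\bar v)(w).$$
Now apply Theorem 4.1(i). $\square$

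### 6.2. Tilt stability

A local minimizer is *tilt-stable* [19] if, under small linear perturbations of the objective, the problem restricted to a fixed ball around it has a unique minimizer that depends Lipschitz continuously on the perturbation and equals the given point when the perturbation is zero. For generic shifts, the criterion of [16, Theorem 6.10] remains valid with (5.1) in place of (A1) and (A2).

**THEOREM 6.3 (tilt stability for generic shifts).** *Let $\Theta$ be closed and convex, let $b\in\mathcal R$, and let $\varphi\colon\mathbb R^m\to\mathbb R$ be any $\mathcal C^2$ function. In the notation of Section 5, suppose that $\nabla\varphi(y)+A^*\lambda=0$ and that* (5.1) *holds. Then $y$ is a tilt-stable local minimizer of $\varphi$ on $\Gamma_b$ if and only if*
$$\langle(\nabla^2\varphi(y)+H)w,w\rangle+\langle\eta,Aw\rangle>0\quad\text{whenever }w\ne0,\ \eta\in D^*N_\Theta(z,\lambda)(Aw).$$

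*Proof.* By Lemma 5.1, $\Gamma_b$ is strongly amenable at $y$. So $\varphi+\delta_{\Gamma_b}$ is prox-regular and subdifferentially continuous there [20, Proposition 13.32]. For such functions, tilt stability at a stationary point is equivalent to positive definiteness of the second-order subdifferential [19, Theorem 1.3]. By the sum rule [14, Proposition 1.121], this subdifferential is $\nabla^2\varphi(y)+D^*N_{\Gamma_b}(y,v)$. It remains to substitute (5.4). $\square$

## 7. Concluding Remarks

Each assumption of the chain rule in [16] can be relaxed. Reducibility is unnecessary once nondegeneracy is measured against the subspace $E$. For cone reducible sets under metric subregularity, nondegeneracy can be replaced by the exact condition of Theorem 4.1(ii). Example 3.5 shows that uniqueness of the multiplier, and even (A2), does not give the formula for general cones.

Two questions remain open. First, we have shown that $E=\operatorname{lin}T_\Theta(\bar z)$ is necessary only in the setting of Proposition 3.6, and we have no characterization of (1.2) for systems that are both nonreducible and degenerate. Second, Theorem 5.3 does not decide whether (5.4) holds for a prescribed shift $b$. By Example 5.4, any criterion for this must use more than the second-order qualification condition.
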